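# Mixability of Denoising Losses: Optimal Aggregation of Diffusion Models for Every Weighting of Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the score of an arbitrary distribution on $\mathbb R^d$ can be learned in $L^2$ from $T$ samples, relative to the best of $N$ arbitrary candidates. We prove that the denoising loss is $\eta$-mixable if and only if its weighting of log signal-to-noise ratios has density at most $1/\eta$. Hence the time-integrated score error has minimax rate $\ln N/T$, with no assumption on smoothness, boundedness or moments, and no dependence on the dimension or the stopping time. For a general weighting, the minimax rate is $\kappa\ln N/T$ up to a squared logarithm, where $\kappa$ is the largest average density of the weighting on an interval of length $1/\sqrt d$. In particular, learning at a single noise level costs a factor $\sqrt d$, and a grid of step $h$ costs $1+h\sqrt d$. The same characterization holds for online regret.

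## 1. Introduction

A diffusion model [1, 2] is a function-valued forecast. A data point $x\in\mathbb R^d$ is corrupted to
$$Y_t=e^{t/2}x+Z,\qquad Z\sim\mathcal N(0,I_d),$$
where $t$ is the log signal-to-noise ratio, and the model has to predict $Z$ from $(t,Y_t)$. We call a Borel function $f:\mathbb R\times\mathbb R^d\to\mathbb R^d$ a *predictor* if it is bounded on bounded sets. The usual training objectives differ only in how they weight the noise levels [3].

**Definition 1 (Denoising loss).** A *weighting* is a nonzero finite Borel measure $\mu$ on $\mathbb R$ with compact support. Its denoising loss is
$$\lambda_\mu(f,x)=\frac12\int\mathbb E\,\|f(t,e^{t/2}x+Z)-Z\|^2\,d\mu(t)\in[0,\infty].$$

The online version of the learning problem is given in Protocol 1.

> **Protocol 1: Online denoising with expert advice.** For $j=1,\dots,T$:
> 1. Experts announce predictors $f_j^1,\dots,f_j^N$.
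> 2. The learner announces a predictor $\bar f_j$.
> 3. A point $x_j\in\mathbb R^d$ is revealed.
> 4. Each announced predictor $f$ is charged $\lambda_\mu(f,x_j)$.

The *regret* is the learner's total loss minus the smallest total loss of an expert.

In the statistical version, the experts $f^1,\dots,f^N$ are fixed and the points are drawn independently from an unknown law $P$. For $X\sim P$, let $p_t$ be the density of $Y_t=e^{t/2}X+Z$. The best predictor is $f_P(t,y)=\mathbb E[Z\mid Y_t=y]=-\nabla\ln p_t(y)$. The excess loss of $f$ is its **$L^2$ score error**
$$\mathcal E_\mu(f,P)=\mathbb E\lambda_\mu(f,X)-\mathbb E\lambda_\mu(f_P,X)=\frac12\int\mathbb E\|f(t,Y_t)-f_P(t,Y_t)\|^2d\mu(t).$$
When $\mu$ is Lebesgue measure on an interval, this is the time-integrated score error along the Ornstein–Uhlenbeck process. Convergence theorems for diffusion samplers assume that this error, or its analogue on a grid, is small [4, 5]. It is therefore a basic question how many samples are needed to make it small.

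For **smooth densities** in fixed dimension, sharp or nearly sharp rates are known [6, 7]. For **general candidate classes**, such as neural networks, the picture is incomplete. Block, Mroueh and Rakhlin [8] obtain bounds that are polynomial in $d$ and in the inverse noise level. Gupta, Parulekar, Price and Xun [9] describe a barrier to $L^2$ accuracy and replace it by a quantile of the error, which they control at each level with a sample size proportional to $d\ln N$. Kumar, Nagaraj and Sarkar [10] obtain a nearly dimension-free bound for the $L^2$ error summed over a fine time grid. They assume Lipschitz continuity, time regularity and hypercontractivity of the class. These results leave open whether such assumptions are needed, and what the true dependence on $d$ is. We answer both questions, up to logarithms, for every weighting.

Our starting point is the work of Korotin, V'yugin and Burnaev [11]. They used Hölder's inequality to show that mixability survives integration against a probability measure, even one that **depends on the outcome**. A direct application to $\lambda_\mu$ requires truncating the squared loss, and it loses a factor $d$. We instead apply their argument on the space of noise paths, whose law depends on the data point. On a single path the loss behaves like a logarithmic loss, and no truncation is needed.

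**The main contributions of this work are the following.**

1. We find the exact mixability constant of $\lambda_\mu$ in every dimension, with an explicit aggregation rule (Theorem 3.1).
2. We prove that every $\lambda_\mu$ is approximately mixable, at a rate governed by
$$\kappa=\kappa_d(\mu)=\sqrt d\,\sup_{t}\mu\big([t,t+1/\sqrt d]\big)$$
(Theorem 3.4).
3. We show that the minimax regret is $\kappa\ln N$ and the minimax excess score error is $\kappa\ln N/T$, up to a squared logarithm (Theorem 4.1). For the time-integrated error the bounds match up to a constant.

Our estimators are improper: their output need not be one of the candidates. The results concern statistical complexity, and we make no claim about empirical risk minimization, which is the procedure studied in [8, 9, 10].

Several ingredients have antecedents. Identities between integrated estimation error and likelihood appear in [12, 13, 14]. If the candidates are exact scores and all levels are weighted equally, these identities reduce aggregation to the classical mixing of densities [15]. No and Weissman [16] use them to compute minimax regret in causal filtering. Here the candidates and weightings are arbitrary, and a predictor sees only one noisy observation. Uniform averages of scores are compared with the average candidate in [17], whereas we compete with the best one.

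**The paper is organized as follows.** Section 2 collects definitions. Section 3 proves the mixability theorems. Section 4 derives the minimax rates, which are listed in Table 1. Appendix A constructs the hard distributions, and Appendix B recalls the aggregating algorithm.

## 2. Preliminaries

Throughout, $c,C>0$ are absolute constants whose values may change. We write $|\mu|$ for the mass of $\mu$ and $\Lambda$ for the diameter of its support. Covering the support by intervals of length $1/\sqrt d$ gives
$$|\mu|\le(\Lambda+1)\kappa.\tag{1}$$

For predictors $f^1,\dots,f^N$, a probability vector $\alpha$ and $\eta>0$, the *mixloss* is
$$g(x)=-\frac1\eta\ln\sum_n\alpha^ne^{-\eta\lambda_\mu(f^n,x)}=\min_\beta\Big[\sum_n\beta^n\lambda_\mu(f^n,x)+\frac1\eta\mathrm{KL}(\beta\|\alpha)\Big].\tag{2}$$
The second expression is the Gibbs variational formula. When $g(x)<\infty$, the minimum over probability vectors is attained at $\beta^n\propto\alpha^ne^{-\eta\lambda_\mu(f^n,x)}$.

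**Definition 2 (Mixable loss).** The loss $\lambda_\mu$ is *$(\eta,\varepsilon)$-mixable* if for all $N$, $\alpha$ and $f^1,\dots,f^N$ there is a predictor $\bar f$ with
$$\lambda_\mu(\bar f,x)\le g(x)+\varepsilon/\eta\quad\text{for all }x\in\mathbb R^d.$$
For $\varepsilon=0$ this is *$\eta$-mixability* in the sense of Vovk [18].

**Example 1 (Averaging fails).** Fix $x$. The predictor $f^1(t,y)=y-e^{t/2}x$ has zero loss at $x$. Let $f^2=f^1+v$ for a constant vector $v$. With equal weights, $g(x)\le(\ln2)/\eta$, while the average of $f^1$ and $f^2$ has loss $|\mu|\|v\|^2/8$. So $\lambda_\mu$ is never exp-concave.

**Definition 3 (Information gap).** A *labelled source* is a pair $(\Theta,X)$, independent of $Z$, where $\Theta$ takes finitely many values and $X\in\mathbb R^d$. Put
$$m(t)=\mathbb E\|Z-\mathbb E[Z\mid Y_t]\|^2,\qquad m_\Theta(t)=\mathbb E\|Z-\mathbb E[Z\mid Y_t,\Theta]\|^2.$$
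The *information gap* of the source is $J=(m-m_\Theta)/2\ge0$.

Replacing $X$ by $e^{-u/2}X$ turns $J(t)$ into $J(t-u)$. If $\mathbb E\|X\|^2<\infty$, the I-MMSE formula [12] states that $\frac{d}{dt}I(X;Y_t)=m(t)/2$. Applying it with and without conditioning on $\Theta$ gives
$$\int_a^bJ(t)\,dt=I(\Theta;Y_b)-I(\Theta;Y_a).\tag{3}$$

Finally, let $\Pi_R$ be the projection onto the centred ball of radius $R$. The function $z\mapsto(\|z\|-R)_+^2$ is convex, so conditional Jensen's inequality gives, for every $P$,
$$\mathcal E_\mu(\Pi_Rf_P,P)\le\tfrac12|\mu|\,\mathbb E(\|Z\|-R)_+^2.\tag{4}$$
The right side does not depend on $P$ and vanishes as $R\to\infty$.

## 3. Mixability of Denoising Losses

### 3.1. Weightings with Bounded Density

**Theorem 3.1 (Exact mixability).** *In every dimension, $\lambda_\mu$ is $\eta$-mixable if and only if $\mu$ has a density $w\le1/\eta$. In this case one can take*
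$$\bar f(t,y)=\sum_nb^n(e^t,e^{t/2}y)\,f^n(t,y),$$
*where $b$ is the probability vector defined in (8) below.*

The proof uses the inequality behind [11, Theorem 3.1], in the following form. It is Jensen's inequality for the convex function $z\mapsto\ln\sum_n\alpha^ne^{z_n}$.

**Lemma 3.2 (Generalized Hölder inequality).** *For integrable random variables $G^1,\dots,G^N$ and a probability vector $\alpha$,*
$$\mathbb E\ln\sum_n\alpha^ne^{G^n}\ge\ln\sum_n\alpha^ne^{\mathbb EG^n}.$$

We prove sufficiency here and necessity in Subsection 3.2. The path representation below is that of stochastic localization [19, 5], and the last step is a Markovian projection in the spirit of [20].

*Proof of sufficiency.* Since $\eta\lambda_\mu=\lambda_{\eta\mu}$, we may assume $\eta=1$. Put $v(s)=w(\ln s)\in[0,1]$, and choose $0<s_0<S$ so that $v$ vanishes outside $[s_0,S]$.

**Step 1: paths.** Let $\mathbb P_x$ be the law of $U_s=sx+B_s$, $0\le s\le S$, where $B$ is a standard Brownian motion in $\mathbb R^d$. These laws are mutually equivalent. With a predictor $f$ associate the denoiser
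$$D(s,u)=\frac us-\frac1{\sqrt s}f\Big(\ln s,\frac u{\sqrt s}\Big),\qquad s\in[s_0,S].$$
With $Z=B_s/\sqrt s$ and $t=\ln s$, we have $x-D(s,U_s)=(f(t,Y_t)-Z)/\sqrt s$. Therefore
$$\lambda_\mu(f,x)=\frac12\,\mathbb E_x\int_0^Sv(s)\|D(s,U_s)-x\|^2ds.\tag{5}$$
Write $D_s^n=D^n(s,U_s)$ for the denoiser of $f^n$, and define
$$A_s^n=\int_0^sv(r)\Big(\langle D_r^n,dU_r\rangle-\tfrac12\|D_r^n\|^2dr\Big),\qquad\beta_s^n=\frac{\alpha^ne^{A_s^n}}{\sum_k\alpha^ke^{A_s^k}}.$$
These processes are functions of the path $U$ and do not involve $x$.

**Step 2: mixability on each path.** Fix $x$. Put $\Delta^n=D^n-x$, $\bar\Delta=\sum_n\beta^n\Delta^n$ and
$$G_s^n=\int_0^sv\langle\Delta^n,dB\rangle-\frac12\int_0^sv\|\Delta^n\|^2dr.$$
Define $\bar G$ in the same way from $\bar\Delta$. Under $\mathbb P_x$, the difference $A^n-G^n$ does not depend on $n$, so $\beta^n\propto\alpha^ne^{G^n}$. Itô's formula gives
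$$d\ln\sum_n\alpha^ne^{G_s^n}=d\bar G_s-\frac{v(1-v)}2\Big(\sum_n\beta^n\|\Delta^n\|^2-\|\bar\Delta\|^2\Big)ds.$$
The bracket is a variance and $0\le v\le1$. Hence, almost surely,
$$\bar G_s\ge\ln\sum_n\alpha^ne^{G_s^n}\quad\text{for all }s.\tag{6}$$

**Step 3: integration over paths.** Let $\tau$ be the smaller of $S$ and the first time that $\|U_s\|$ reaches $k$. Up to time $\tau$ all integrands are bounded, so the stochastic integrals have mean zero. By (5), $\mathbb E_xG_\tau^n\ge-\lambda_\mu(f^n,x)$. Apply Lemma 3.2 to (6) at time $\tau$, with the outcome-dependent measure $\mathbb P_x$. Letting $k\to\infty$, monotone convergence gives
$$\frac12\,\mathbb E_x\int_0^Sv\|\bar\Delta_s\|^2ds\le g(x).\tag{7}$$

**Step 4: projection.** Define
$$b^n(s,u)=\mathbb E_0[\beta_s^n\mid U_s=u].\tag{8}$$
We compute this from a regular conditional law of $(A_s^n)_n$ given $(s,U_s)$ under $ds\otimes\mathbb P_0$, so that $b$ is jointly Borel in $(\alpha,s,u)$. For $s>S$ put $b=\alpha$.

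On paths up to time $s$, the density of $\mathbb P_x$ with respect to $\mathbb P_0$ is $\exp(\langle x,U_s\rangle-s\|x\|^2/2)$. It depends only on $(s,U_s)$. Since $\beta_s$ depends only on the path up to time $s$, formula (8) also gives its conditional expectation under $ds\otimes\mathbb P_x$, for every $x$.

The denoiser of $\bar f$ is $\bar D=\sum_nb^nD^n$. Thus $\bar D(s,U_s)-x$ is the conditional expectation of $\bar\Delta_s$ given $(s,U_s)$. Jensen's inequality, (5) and (7) yield $\lambda_\mu(\bar f,x)\le g(x)$. ∎

In words, the learner draws a Brownian bridge from the origin to the current observation. It then weights the experts by how well they predicted the increments of that bridge. By (7), even a single random bridge gives the guarantee in expectation.

### 3.2. The Dual Form of Mixability

Mixability is equivalent to an information inequality. For related duality arguments, see [21].

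**Lemma 3.3 (Duality).**

*(a) If $\lambda_\mu$ is $\eta$-mixable, then $\eta\int J\,d\mu\le I(\Theta;X)$ for every labelled source.*

*(b) Let $\varepsilon>0$. If $\eta\int J\,d\mu\le I(\Theta;X)+\varepsilon/2$ for every labelled source, then $\lambda_\mu$ is $(\eta,\varepsilon)$-mixable.*

*Proof.* (a) Let $\alpha$ be the law of $\Theta$, and let $f^n$ be the best predictor for the law of $X$ given $\Theta=n$. Use the posterior $\beta^n=\Pr(\Theta=n\mid X)$ in (2). Then
$$\frac12\int m\,d\mu\le\mathbb E\lambda_\mu(\bar f,X)\le\mathbb Eg(X)\le\frac12\int m_\Theta\,d\mu+\frac{I(\Theta;X)}\eta.$$

(b) Fix $\alpha$ and the experts. Choose $R$ so that the right side of (4) is at most $\varepsilon/(2\eta)$. Let $K$ be the set of functions bounded in norm by $R$ in the Hilbert space $L^2(\mu\otimes\mathcal N(0,I_d);\mathbb R^d)$. It is convex and weakly compact.

Shifts of a Gaussian measure are equivalent, so $\lambda_\mu(\cdot,x)$ is well defined on $K$. It is convex, and it is norm-continuous on $K$ by dominated convergence. Hence it is weakly lower semicontinuous, and the sets
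$$K_x=\{f\in K:\lambda_\mu(f,x)\le g(x)+\varepsilon/\eta\}$$
are weakly closed. It suffices to show that any finitely many of them intersect.

Take $x_1,\dots,x_k$ with finite $g(x_i)$, and let $X$ have any law $P$ on these points. Given $X$, draw $\Theta$ from the minimizer $\beta(X)$ in (2). Since $\mathbb E\,\mathrm{KL}(\beta(X)\|\alpha)\ge I(\Theta;X)$,
$$\mathbb Eg(X)\ge\frac12\int m_\Theta\,d\mu+\frac{I(\Theta;X)}\eta\ge\frac12\int m\,d\mu-\frac\varepsilon{2\eta}\ge\mathbb E\lambda_\mu(\Pi_Rf_P,X)-\frac\varepsilon\eta.$$
Thus $\max_P\min_{f\in K}\mathbb E[\lambda_\mu(f,X)-g(X)]\le\varepsilon/\eta$. Both sets are convex and compact, and the objective is affine in $P$ and convex and lower semicontinuous in $f$. Sion's minimax theorem [22] therefore gives one $f\in K$ that lies in all the $K_{x_i}$. ∎

Apply part (a) to Lebesgue measure on larger and larger intervals. By the sufficiency part of Theorem 3.1, every labelled source satisfies
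$$\int_{\mathbb R}J(t)\,dt\le I(\Theta;X).\tag{9}$$
For sources with a finite second moment, this also follows from (3).

*Proof of necessity in Theorem 3.1.* Suppose $\lambda_\mu$ is $\eta$-mixable. By Lemma 3.3(a) and rescaling, every labelled source satisfies $\eta\int J(t-u)\,d\mu(t)\le I(\Theta;X)$ for all $u$. Integrating over $u\in[a-h,b+h]$ gives
$$\eta\,\mu([a,b])\int_{-h}^hJ(t)\,dt\le(b-a+2h)\,I(\Theta;X).$$
Lemma A.1 provides sources for which $\int_{-h}^hJ\ge(1-o(1))I(\Theta;X)>0$. Letting $h\to0$ afterwards, we get $\eta\mu([a,b])\le b-a$ for every interval. Hence $\mu$ has a density bounded by $1/\eta$. ∎

### 3.3. Arbitrary Weightings

By Theorem 3.1, a weighting with an atom is not mixable for any $\eta$. This includes every finite grid of noise levels. However, a small additive error restores mixability.

**Theorem 3.4 (Approximate mixability).** *For every weighting $\mu$ and every $\varepsilon\in(0,1]$, the loss $\lambda_\mu$ is $(\eta,\varepsilon)$-mixable with*
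$$\frac1\eta=C\,\kappa_d(\mu)\,\ln^2\frac{e\,d(\Lambda+1)}\varepsilon.$$

The reason is that an information gap cannot have significant peaks much narrower than $1/\sqrt d$. Any weighting can therefore be replaced by a smoothed one, to which (9) applies.

**Lemma 3.5 (No narrow peaks).** *For every labelled source, every $t_0$ and every $L\ge1$,*
$$J(t_0)\le C\sqrt d\,L^2\int_{|t-t_0|\le1/(2\sqrt d)}J(t)\,dt+Cd\,e^{-L/8}.$$

Analyticity in the noise level was studied in [23] for scalar channels. Gao and Jiao [24] prove it for the denoiser by reweighting the posterior, with constants depending on $d$. We also reweight, but we centre $\|Z\|^2$ at $d$, which gives the radius that we need.

*Proof.* By rescaling, assume $t_0=0$.

**Step 1: change of measure.** The density of $\mathcal N(0,e^{-t}I_d)$ with respect to $\mathcal N(0,I_d)$, evaluated at $Z$, is $\rho_t$, where
$$\ln\rho_t=-\frac d2(e^t-1-t)-\frac{e^t-1}2\big(\|Z\|^2-d\big).$$
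For $\mathcal F=\sigma(Y_0)$ or $\mathcal F=\sigma(Y_0,\Theta)$, put
$$M(t)=\inf_{h\ \mathcal F\text{-measurable}}\mathbb E\big[\rho_t\|Z-h\|^2\big].$$
Then $e^tM(t)$ equals $m(t)$ in the first case and $m_\Theta(t)$ in the second.

**Step 2: truncation.** Set
$$Q=2\sqrt{dL}+2L,\qquad r=\frac1{2Q},\qquad R^2=d+Q.$$
Note that $2\sqrt d\le Q\le4\sqrt d\,L$, $r\le1/8$, $dr^2\le1/16$ and $R^2\le5dL$. Let $\chi$ be the indicator of the event $\{|\|Z\|^2-d|\le Q\}$. By the chi-square tail bound [25, Lemma 1], $\Pr(\chi=0)\le2e^{-L}$.

Define $\tilde M$ like $M$, with $\rho_t\chi$ in place of $\rho_t$. Put $a_t=\mathbb E[\rho_t\chi Z\mid\mathcal F]$ and $b_t=\mathbb E[\rho_t\chi\mid\mathcal F]$. With the convention $0/0=0$, the minimizer is $a_t/b_t$, which has norm at most $R$, and
$$\tilde M(t)=\mathbb E\big[\rho_t\chi\|Z\|^2\big]-\mathbb E\Big[\frac{\sum_ia_{t,i}^2}{b_t}\Big].\tag{10}$$
For real $|t|\le r$,
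$$\mathbb E\rho_t^2=\Big(1+\frac{(e^t-1)^2}{2e^t-1}\Big)^{d/2}\le2.$$
Use the truncated minimizer in $M$, and apply Hölder's inequality with exponents $2,4,4$. Since $\mathbb E\|Z\|^8\le105d^4$,
$$0\le M(t)-\tilde M(t)\le\mathbb E\big[\rho_t(1-\chi)(\|Z\|+R)^2\big]\le CR^2e^{-L/4}.\tag{11}$$

**Step 3: analyticity.** Let $t$ be complex with $|t|\le r$. On $\{\chi=1\}$ we have $|\ln\rho_t|\le dr^2/2+Qr\le1$. Thus $|\rho_t|\le e$ and $\operatorname{Re}\rho_t\ge e^{-1}\cos1>1/6$. It follows that
$$|b_t|\ge\tfrac16\,\mathbb E[\chi\mid\mathcal F],\qquad\|a_t\|\le eR\,\mathbb E[\chi\mid\mathcal F].$$
So (10), computed with a regular conditional law, is analytic in the disc $|t|<r$ and bounded there by $CR^2$.

By Cauchy's estimates, the Taylor polynomial of $e^t\tilde M(t)$ of degree $k=\lceil L\rceil$ has error at most $CR^22^{-k}$ on $[-r/2,r/2]$. Combine this with (11) for both choices of $\mathcal F$, and add a constant to the resulting polynomial. We obtain a real polynomial $q$ of degree at most $k$ with
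$$0\le J\le q\le J+CR^2e^{-L/4}\quad\text{on }[-r/2,r/2].\tag{12}$$

**Step 4: a polynomial inequality.** Let $p\ge0$ on $[-1,1]$ be a polynomial of degree at most $k$. Then $p(\cos\phi)\sin^2\phi$ is a nonnegative trigonometric polynomial with at most $2k+5$ nonzero Fourier coefficients. Each is bounded in modulus by the mean, and the mean is at most $\frac1\pi\int_{-1}^1p$. Evaluating at $\phi=\pi/2$ gives the Nikolskii-type bound
$$p(0)\le\frac{2k+5}\pi\int_{-1}^1p.$$
Apply it to $p(u)=q(ru/2)$ and use (12):
$$J(0)\le CLQ\int_{-r/2}^{r/2}J(t)\,dt+CLR^2e^{-L/4}.$$
Finally, $LQ\le4\sqrt d\,L^2$, $r\le1/\sqrt d$ and $LR^2e^{-L/4}\le Cd\,e^{-L/8}$. ∎

*Proof of Theorem 3.4.* Integrate Lemma 3.5 against $d\mu(t_0)$. Fubini's theorem, the definition of $\kappa$, (9) and (1) give
$$\int J\,d\mu\le C\kappa L^2\,I(\Theta;X)+Cd(\Lambda+1)\kappa\,e^{-L/8}.$$
Take $L=8\ln(ed(\Lambda+1)/\varepsilon)$, so that the last term is at most $C\kappa\varepsilon$. If the constant in the theorem is large enough, the hypothesis of Lemma 3.3(b) holds. ∎

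## 4. Learning of Score Functions

### 4.1. Table of Mixability Constants and Minimax Rates

Let $\mathrm{Reg}_T$ be the minimax regret in Protocol 1, and let
$$\mathrm{Risk}_T=\sup_{f^1,\dots,f^N}\ \inf_{\hat f}\ \sup_P\Big[\mathbb E\,\mathcal E_\mu(\hat f,P)-\min_n\mathcal E_\mu(f^n,P)\Big],$$
where $\hat f$ is built from $T$ independent samples of $P$. In both definitions we exclude instances in which every expert has infinite loss. All rules are assumed measurable.

**Theorem 4.1 (Minimax rates).** *Let $\mu$ be any weighting, let $N\ge2$, and let $V$ be either $\mathrm{Reg}_T$ or $T\cdot\mathrm{Risk}_T$.*

*(a) If $\mu$ has a density bounded by $W$, then $V\le W\ln N$.*

*(b) In all cases, $V\le C\kappa_d(\mu)\ln^2\!\big(edT(\Lambda+1)\big)\ln N$.*

*(c) If $N\le2^T$, then $V\ge c\,\kappa_d(\mu)\ln N$. This holds even if the data come from one of $N$ known distributions and the experts are their exact scores.*

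Table 1 lists the consequences for common objectives, whose densities are computed in [3]. Densities are restricted to an interval $[a,b]\supseteq[0,1]$, and $\tilde\Theta$ hides the squared logarithm in (b).

| Objective | Weighting $\mu$ | Largest exact $\eta$ | Minimax value of $V/\ln N$ |
|---|---|---|---|
| Likelihood weighting | $dt$ | $1$ | $\Theta(1)$ |
| Noise prediction, cosine schedule | $\frac1{2\pi}\operatorname{sech}(t/2)\,dt$ | $2\pi$ | $\Theta(1)$ |
| Flow matching, linear path | $\frac12e^{-t/2}dt$ | $2e^{a/2}$ | $\Theta(e^{-a/2})$ |
| Grid of step $h$, with $Kh\ge1$ | $h\sum_{k=1}^K\delta_{a+kh}$ | none | $\tilde\Theta(1+h\sqrt d)$ |
| Single noise level | $\delta_t$ | none | $\tilde\Theta(\sqrt d)$ |

*Table 1: Mixability constants and minimax rates of denoising losses, for $2\le N\le2^T$.*

### 4.2. Upper Bounds

*Proof of Theorem 4.1(a, b).* For an $(\eta,\varepsilon)$-mixable loss, the aggregating algorithm has regret at most $(\ln N+T\varepsilon)/\eta$; see Appendix B. Theorem 3.1 then gives (a) for regret. Theorem 3.4 with $\varepsilon=1/T$ gives (b).

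In the statistical problem, run the algorithm on the sample. It produces $\bar f_1,\dots,\bar f_{T+1}$, where $\bar f_j$ depends only on $X_1,\dots,X_{j-1}$. Let $\hat f$ be their average, and introduce one more independent point $X_{T+1}$. By convexity and independence,
$$\mathbb E\,\mathcal E_\mu(\hat f,P)-\mathcal E_\mu(f^n,P)\le\frac1{T+1}\,\mathbb E\sum_{j=1}^{T+1}\big[\lambda_\mu(\bar f_j,X_j)-\lambda_\mu(f^n,X_j)\big]$$
for every $n$ with finite error. The regret bound for $T+1$ rounds completes the proof. Measurability of the rule is addressed in Appendix B. ∎

### 4.3. Lower Bound

*Proof of Theorem 4.1(c).* **Step 1: one bit.** Lemma A.2 gives a labelled source with a uniform bit $\Theta$ and $\int_0^{400/\sqrt d}J\ge0.4$. Choose an interval $A=[t_0,t_0+1/\sqrt d]$ with $\mu(A)\ge\kappa/(2\sqrt d)$. Then
$$\int_{t_0-400/\sqrt d}^{t_0+1/\sqrt d}\int_AJ(t-u)\,d\mu(t)\,du\ge0.4\,\mu(A).$$
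The outer interval has length $401/\sqrt d$. So, after a suitable rescaling of the source,
$$\ell_1-\ell_0\ge c\kappa,\qquad\text{where}\quad\ell_1=\frac12\int m\,d\mu,\quad\ell_0=\frac12\int m_\Theta\,d\mu.$$
Let $P_0,P_1$ be the conditional laws of $X$ given the bit.

**Step 2: many bits.** Let $k=\lfloor\log_2N\rfloor\le T$, and draw $\theta$ uniformly from $\{0,1\}^k$. A sample from $P^\theta$ is generated as follows. Choose a cluster $i\in\{0,\dots,k\}$, where each $i\ge1$ has probability $1/(2T)$. Cluster $0$ outputs the origin. Cluster $i\ge1$ outputs $i\,\xi+X'$ with $X'\sim P_{\theta_i}$, where $\xi\in\mathbb R^d$ is a long vector. The experts are the predictors $f_{P^\theta}$, repeated if necessary.

Consider any rule that sees at most $T$ samples and is evaluated on a fresh one. We help the rule by revealing the clusters of all samples, including the fresh one, and the bits of all clusters that occurred in training.

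Suppose the fresh sample falls in cluster $i\ge1$. If this cluster occurred in training, the expected loss is at least $\ell_0$. Otherwise $\theta_i$ is still uniform, and the expected loss is at least $\ell_1$. The second case has probability at least $(1-1/(2T))^T\ge1/2$. So the expected loss is at least
$$\frac k{2T}\Big(\ell_0+\frac{\ell_1-\ell_0}2\Big).\tag{13}$$

The expert $f_{P^\theta}$ is optimal for $P^\theta$. It therefore does at least as well as the following predictor: guess the cluster from the nearest centre $e^{t/2}i\,\xi$, then apply that cluster's best predictor, clipped by $\Pi_R$. As $\|\xi\|\to\infty$, the guess is correct with probability tending to one. By dominated convergence and (4), letting $R\to\infty$ afterwards, the expected loss of $f_{P^\theta}$ is at most $k\ell_0/(2T)+o(1)$.

Comparing with (13), for large $\|\xi\|$ every rule has expected excess loss at least
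$$\frac{k(\ell_1-\ell_0)}{8T}\ge\frac{c\kappa\ln N}T.$$
This bounds $\mathrm{Risk}_T$. Summing over the $T$ rounds of Protocol 1 bounds $\mathrm{Reg}_T$. ∎

### 4.4. Comparison with Earlier Bounds

**Time-integrated error.** Let $\mu$ be Lebesgue measure on any bounded interval. For every distribution and every finite class, our estimator satisfies
$$\mathbb E\,\mathcal E_\mu(\hat f,P)\le\min_n\mathcal E_\mu(f^n,P)+\frac{\ln N}{T+1}.\tag{14}$$
The regularity and hypercontractivity assumptions of [10] are absent, and the bound does not depend on $d$ or on the range of noise levels. For a network with $p$ parameters of $b$ bits each, the last term is at most $pb/T$.

**Grids.** A step of $1/\sqrt d$ in $t$ retains the rate (14) up to logarithms. A coarser step $h$ necessarily costs a factor of order $h\sqrt d$.

**Single level.** Excess error $\varepsilon^2$ is attained with $\tilde O(\sqrt d\ln N/\varepsilon^2)$ samples, at any noise level. Compared with the per-level bound of [9], this replaces a quantile of the error by its full second moment and $d$ by the optimal $\sqrt d$.

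The barrier in [9] consists of two indistinguishable distributions, each of whose scores has a large error under the other. It constrains learners that must return one of the candidates. Theorem 4.1 shows that aggregation avoids it.

### 4.5. Bounds with High Probability

The geometric median device [26] gives a high-probability version when it is applied pointwise. Split the sample into an odd number $k\ge32\ln(1/\delta)$ of equal blocks. Suppose that the estimator built from one block has expected error at most $\rho$, as supplied by Theorem 4.1.

By Markov's and Hoeffding's inequalities, with probability at least $1-\delta$ there is a set $S$ of at least $3k/4$ blocks whose estimators have error at most $8\rho$. For the geometric median $z^*$ of $z_1,\dots,z_k$ and any point $z$, the triangle inequality gives
$$(2|S|-k)\|z^*-z\|\le2\sum_{j\in S}\|z_j-z\|.$$
Hence $\|z^*-z\|^2\le\frac9{|S|}\sum_{j\in S}\|z_j-z\|^2$. Take $z=f_P(t,y)$ and integrate. The pointwise geometric median of the $k$ estimators has error at most $72\rho$ with probability at least $1-\delta$.

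## 5. Conclusion

Applied on the space of noise paths, the Hölder argument for integral losses gives the exact mixability constant of denoising score matching. Together with a regularity estimate at scale $1/\sqrt d$, it determines the minimax rate of $L^2$ score aggregation for every weighting, up to a squared logarithm and without assumptions on the data.

Two questions remain. We do not know the exact logarithmic factor for weightings with atoms. Also, the rule of Theorem 3.4 comes from a minimax argument, whereas that of Theorem 3.1 is explicit but evaluates every expert. An explicit rule attaining the $\sqrt d$ rate at a single noise level would be of interest.

## Appendix A. Sources with Sharp Transitions

Let $\Theta$ be a uniform bit, and let $Y$ have positive density $p_\Theta$ given $\Theta$. Then $I(\Theta;Y)=\int p_0F(p_1/p_0)$, where
$$F(r)=\frac12\Big[r\ln\frac{2r}{1+r}+\ln\frac2{1+r}\Big].$$
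The function $F$ is convex, $F(1)=F'(1)=0$, and $F(0)=\lim_{r\to\infty}F(r)/r=\frac12\ln2$. Hence $0\le F(r)\le\frac{\ln2}2|r-1|$ and $F(r)\le C(r-1)^2$. With Pinsker's inequality, this gives
$$\tfrac12\mathrm{TV}(p_0,p_1)^2\le I(\Theta;Y)\le\mathrm{TV}(p_0,p_1).\tag{15}$$

**Lemma A.1 (Rare point).** *In every dimension there are labelled sources, indexed by $\delta\to0$, such that $I(\Theta;X)>0$ and $\int_{-h}^hJ\ge(1-o(1))I(\Theta;X)$ for every fixed $h>0$.*

*Proof.* Let $v=\sqrt{2\ln(1/\delta)}$. If $\Theta=0$, put $X=0$. If $\Theta=1$, put $X=ve_1$ with probability $\delta$ and $X=0$ otherwise. Then
$$I(\Theta;X)=F(1-\delta)+\tfrac\delta2\ln2=(1+o(1))\tfrac\delta2\ln2.$$

At level $-h$, the likelihood ratio is $1-\delta+\zeta$, where $\zeta=\delta e^{ay_1-a^2/2}$ and $a=e^{-h/2}v$. The bounds on $F$ and a Gaussian shift give
$$I(\Theta;Y_{-h})\le C\delta^2+C\int p_0\min(\zeta,\zeta^2)=C\delta^2+C\delta\,\mathbb E\min\big(1,e^{-(1-e^{-h})v^2/2+aZ_1}\big)=o(\delta).$$

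At level $h$, fix $1<\gamma<e^{h/2}$ and let $A=\{y_1>\gamma v\}$. Then $p_0(A)\le\delta^{\gamma^2}=o(\delta)$ and $p_1(A)=(1+o(1))\delta$. By data processing and $F\ge0$,
$$I(\Theta;Y_h)\ge p_0(A)F\big(p_1(A)/p_0(A)\big)=(1+o(1))\tfrac\delta2\ln2.$$
The claim follows from (3). ∎

The second construction is the classical random code, analysed through channel resolvability [27].

**Lemma A.2 (Random code).** *In every dimension there is a labelled source with a uniform bit $\Theta$ and $\int_0^{400/\sqrt d}J\ge0.4$.*

*Proof.* Let $P_0=\mathcal N(0,I_d)$, and let $P_1$ be uniform on $M$ independent draws $x_1,\dots,x_M$ from $P_0$. Let $p_0,p_1$ be the densities of $Y_t$ under these laws, and put $s=e^t$. Then $p_1(y)/p_0(y)=\frac1M\sum_je^{\iota(x_j,y)}$, where
$$\iota(x,y)=\frac d2\ln(1+s)+\frac12\Big(\frac{\|y\|^2}{1+s}-\|y-\sqrt s\,x\|^2\Big).$$
For $X\sim P_0$, the bracket at $(X,Y_t)$ is a difference of two $\chi_d^2$ variables. So $\iota=\iota(X,Y_t)$ has mean $\frac d2\ln(1+s)$ and variance at most $2d$. With $a=20\sqrt d$, it deviates from its mean by at least $a$ with probability at most $1/200$.

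Choose $M$ with $2a\le\ln M-\frac d2\ln2\le3a$. Define $h$ by $\frac d2\ln(1+e^h)=\frac d2\ln2+5a$. Since $2e^u-1\le e^{2u}$, we have $h\le400/\sqrt d$.

At level $0$, split each $e^{\iota(x_j,y)}$ according to whether $\iota(x_j,y)\le\ln M-a$. Bound the fluctuation of the first part by its standard deviation and that of the second by twice its mean. Averaging over the code gives
$$\mathbb E\,\mathrm{TV}(p_0,p_1)\le\tfrac12e^{-a/2}+\Pr(\iota>\ln M-a)<0.01.$$

At level $h$, let $A=\{y:\max_j\iota(x_j,y)>\ln M+a\}$. Markov's inequality and a union bound give $p_0(A)\le e^{-a}$. Also $\mathbb E\,p_1(A)\ge\Pr(\iota>\ln M+a)\ge1-1/200$. Hence $\mathbb E[1-\mathrm{TV}(p_0,p_1)]<0.01$.

Therefore some code has total variation at most $0.02$ at level $0$ and at least $0.98$ at level $h$. By (3) and (15), $\int_0^hJ\ge0.98^2/2-0.02>0.4$. ∎

## Appendix B. Aggregating Algorithm

Vovk's algorithm [18] uses in round $j$ the weights $\alpha_j^n\propto e^{-\eta L_{j-1}^n}$, where $L_{j-1}^n$ is the loss of expert $n$ in the previous rounds. It plays the predictor supplied by Definition 2. If all the $L_{j-1}^n$ are infinite, it uses uniform weights. Whenever some expert has finite total loss, the mixlosses $g_j$ telescope:
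$$\sum_{j=1}^Tg_j(x_j)=-\frac1\eta\ln\Big(\frac1N\sum_ne^{-\eta L_T^n}\Big)\le\min_nL_T^n+\frac{\ln N}\eta.$$
Each round adds at most $\varepsilon/\eta$ to the mixloss, so the regret is at most $(\ln N+T\varepsilon)/\eta$.

For the statistical bounds, the predictor must depend measurably on the weights. For Theorem 3.1 this was arranged in (8). For Theorem 3.4, aggregate with the rounded weights $\tilde\alpha^n\propto\lceil q\alpha^n\rceil$, where $q=\lceil N/\varepsilon\rceil$. They take finitely many values and satisfy $\tilde\alpha^n\ge e^{-\varepsilon}\alpha^n$. This replaces $\varepsilon$ by $2\varepsilon$ and affects only the constant in Theorem 4.1(b).
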